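# UNIQUENESS OF WEIGHTS FOR DISCRETE-TIME TANH NETS: FINITELY MANY SAMPLES, FINITELY MANY EXCEPTIONAL STATES

Claude

*Autonomous unpublished manuscript*

Keywords: recurrent networks, identifiability, observability, functional transcendence.

## 1. Introduction

This paper deals with discrete-time recurrent nets

$$x(k+1)=\vec\sigma(Ax(k)+Bu(k)),\qquad y(k)=Cx(k),\qquad x(0)=x_0. \tag{1}$$

Here $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $C\in\mathbb R^{p\times n}$, and $\vec\sigma$ applies $\sigma=\tanh$ to each coordinate. We allow $m=0$, and we regard a bias as a constant input. Counting the initial state, the net has

$$r=n(n+m+p+1)$$

parameters.

Albertini and Sontag [1] proved that an observable net is determined by its input/output map, from any initial state, up to renumbering the neurons and changing their signs. Their theorem uses the response to all inputs. It also needs the input to reach every neuron directly, through rows of $B$ that are nonzero and distinct up to sign. A recording from a circuit usually offers neither. It is one finite record, made under whatever input was present, possibly none.

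We show that the initial state can take over the role of the input, with only *finitely many* exceptions. Here is the simplest case. Suppose that the input is absent or is a nonzero scalar constant, that $A$ is nonsingular with entries linearly independent over $\mathbb Q$, and that $C\neq0$. The output may thus be a single neuron. Then, *for all but finitely many $x_0\in\mathbb R^n$, the samples $y(0),\dots,y(K)$ with $K=25(r+n)+15$ determine the weights and the initial state*, up to the same symmetries, among all nets with at most $n$ neurons. Exceptions cannot be avoided, because of fixed points. For a scalar output, the number of samples is optimal up to a constant factor.

The general result, Theorem 1, allows any $B$ and any real input whose values span $\mathbb R^m$ on each window of a fixed length. It assumes that $C\ne0$, that $\ker A\cap\ker C=0$, and that $A$ satisfies an explicit primitivity condition. This condition is generic on every strongly connected aperiodic wiring diagram. Theorem 2 is the corresponding observability result. Theorem 3 replaces primitivity by Kalman observability of $(A,C)$. The only possible obstacles are then synchrony between neurons and finitely many activity levels.

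Uniqueness given the whole input/output map was established in [2] and [3] for the zero initial state, and observability was characterized in [4]. For feedforward nets see [13], [7] and [16]. Finite data are treated in [12] and, for feedforward tanh nets, in [9]. There $2r+1$ experiments suffice, but they are drawn generically from a continuum of experiments, whereas ours is prescribed. The delay embedding theorems of [5] and [14] recover the state for generic dynamics or generic output functions, and do not decide any given net. Recovery of a vector field from one fully observed trajectory is related to chaos in [11]. We assume nothing about the dynamics, and the orbit may converge to a fixed point.

The proof rests on Ax's theorem [6]. Using it to control solution sets of unexpectedly large dimension is an idea from the theory of unlikely intersections, see [18]. Along a curve of exceptions, Ax's theorem bounds the number of independent algebraic coincidences among the neurons. The main difficulty is that one coincidence might account for agreement of the outputs at many different times, for instance if one net runs ahead of the other. Section 5 bounds this reuse. At the remaining times, the independence property of [1] can be applied without varying the input.

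Unlike [1], we treat only $\tanh$ and only discrete time. The results concern uniqueness, and we make no claim about algorithms or conditioning.

## 2. The activation function and the weights

The function $\sigma=\tanh$ is odd and injective. It also has the independence property **IP** of [1] (see also [13]): if $b_1,\dots,b_q$ are nonzero reals and the real pairs $(b_j,\gamma_j)$ are distinct up to sign, then $1$ and the functions $\sigma(b_j\xi+\gamma_j)$ are linearly independent. Indeed, we may take all $b_j>0$. In a nontrivial relation, a term with largest $b_j$ has a pole at $(\mathrm i\pi/2-\gamma_j)/b_j$ that no other term shares.

A *sign vector* is a nonzero element of $\{0,1,-1\}^n$. A *pattern* is a subspace of $\mathbb R^n$ defined by a possibly empty set of equations of the forms $v_i=0$, $v_i=v_j$, $v_i=-v_j$. Equivalently, it is spanned by sign vectors with disjoint supports. There are finitely many patterns. They include the coordinate subspaces of [1], and they are signed versions of the synchrony subspaces of [8].

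**Definition 2.1** The matrix $A$ is *primitive, with exponent $\nu\ge1$*, if every chain of patterns $V_0,\dots,V_\nu$ with $V_0\neq0$ and $AV_j\subseteq V_{j+1}$ has $V_\nu=\mathbb R^n$. It is *nonresonant* if it is nonsingular and its $n^2$ entries are linearly independent over $\mathbb Q$.

Almost every matrix is nonresonant.

**Proposition 2.2**

(a) Suppose that, for each sign vector $v$, the entries of $Av$ are nonzero and distinct up to sign. Then $A$ is primitive with exponent $1$. This holds outside finitely many hyperplanes, and for every nonresonant $A$.

(b) Consider a directed graph on $\{1,\dots,n\}$ in which every node can be reached from every node by a walk of length exactly $\nu$. Among the matrices with $a_{ij}=0$ whenever $j\to i$ is not an edge, those that are not primitive with exponent $\nu$ lie in finitely many proper linear subspaces.

*Proof.* In (a), $V_0$ contains a sign vector $v$, and $Av$ lies in no proper pattern. Each way for the hypothesis to fail is a nontrivial integer linear equation in the entries of $A$.

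In (b), each chain with $V_0\neq0$ and $V_\nu\ne\mathbb R^n$ imposes linear conditions on $A$. Suppose that all matrices on the graph satisfy them, in particular those with a single nonzero entry. If $j\to i$ is an edge and $V_l$ contains a vector with $v_j\neq0$, then $V_{l+1}$ contains the $i$-th basis vector. Hence $V_\nu=\mathbb R^n$, a contradiction. ∎

A number $\nu$ as in (b) exists for every strongly connected aperiodic graph.

## 3. Statement of the main results

Let $\Lambda^n$ be the group of signed permutation matrices.

**Definition 3.1** The nets $(A,B,C,x_0)$ and $(\tilde A,\tilde B,\tilde C,\tilde x_0)$ are *equivalent* if $\tilde n=n$ and, for some $T\in\Lambda^n$,

$$\tilde AT=TA,\qquad \tilde B=TB,\qquad \tilde CT=C,\qquad \tilde x_0=Tx_0 .$$

**Definition 3.2** Fix $(A,B,C)$ and an input $u=(u(0),\dots,u(K-1))$. The state $x_0$ is *identifying* if every net with at most $n$ neurons that produces the same $y(0),\dots,y(K)$ under $u$ is equivalent to $(A,B,C,x_0)$.

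Nothing is assumed about the weights or the state of the second net.

An input is *$\ell$-spanning*, with $\ell\geq1$, if any $\ell$ consecutive values span $\mathbb R^m$. For no input, or a nonzero scalar constant, we may take $\ell=1$. We put

$$N(\rho)=\begin{cases}5\rho+3&\text{if $A$ is nonresonant,}\\ 2n^2\rho+1&\text{otherwise.}\end{cases}$$

The next three theorems are proved in Section 6.

**Theorem 1** *Assume that $A$ is primitive with exponent $\nu$, that $C\neq0$, and that $\ker A\cap\ker C=0$. Let $B$ be arbitrary, and let $u$ be any $\ell$-spanning input of length*

$$K\ge(3\nu+\ell+1)\,N(r+n).$$

*Then there is a finite set $\mathcal E\subset\mathbb R^n$ such that $x_0$ is identifying whenever $x(K)\notin\mathcal E$. The size of $\mathcal E$ is bounded in terms of $n,m,p,K$ alone. If $A$ is nonsingular, all but finitely many initial states are identifying.*

**Theorem 2** *Let $(A,B,C)$ be as in Theorem 1, and let $u$ be any input of length $K\ge(3\nu+2)N(2n)$. Then there is a finite set $\mathcal E\subset\mathbb R^n$ such that, if $x(K)\notin\mathcal E$, no other initial state gives the same $y(0),\dots,y(K)$.*

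For nonresonant $A$, Theorem 2 applies with $K=50n+15$.

**Theorem 3** *Assume that $\bigcap_{j<n}\ker CA^j=0$. Let $B$ be arbitrary, and let $u$ be any $\ell$-spanning input of length $K\ge(2n+\ell+1)N(r+n)$. Then there is a finite set $\mathcal F\subset\mathbb R$ with the following property. If for each $1\le k\le K$ the numbers $|x_1(k)|,\dots,|x_n(k)|$ are distinct and lie outside $\mathcal F$, then $x_0$ is identifying.*

If $A$ is nonsingular, each map $x_0\mapsto x(k)$ is an analytic diffeomorphism onto an open set. Theorem 3 then excludes only finitely many analytic hypersurfaces of initial states.

**Corollary 3.3** Let $(A,B,C)$ be as in Theorem 1. Below, "determine" means up to equivalence, among nets with at most $n$ neurons.

(a) Apply an infinite $\ell$-spanning input that takes finitely many values. If the state takes infinitely many values, then some finite initial segment of the output determines the net. In particular, for $m=0$, *every* orbit that is not eventually periodic determines the net.

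(b) Let $A$ be nonsingular, let $Bv\neq0$, and let $u$ be as in Theorem 1. For *every* $x_0$, the response to the input $(tv,u)$ determines the net for all but finitely many $t\in\mathbb R$.

(c) Let $A$ be nonsingular, and let $u$ be as in Theorem 1. Suppose that $x_0$ is random, with an unknown law that is not concentrated on a finite set. Add to $y(0),\dots,y(K)$ independent Gaussian noise of known law. Then the law of the noisy record determines $(A,B,C)$.

**Remark 3.4** Finiteness cannot be improved to emptiness. Under a constant input the net has a fixed point, by Brouwer's theorem. The resulting constant output can be produced by one neuron, so for $n\ge2$ this state is not identifying.

The number of samples cannot be much reduced either. Suppose that $p(K+1)<r$. Off a closed null set, the analytic map from parameters to samples has constant rank less than $r$, and so has fibers of positive dimension. Equivalence classes are finite, so almost no net is determined. Thus, for nonresonant $A$ and $p=\ell=1$, the bound in Theorem 1 is optimal up to a constant factor.

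**Remark 3.5** No state is identifying if $C=0$, if $\ker A\cap\ker C\ne0$, or if the input values fail to span $\mathbb R^m$. Some condition like primitivity is also needed. Let $m=0$, and suppose that $AV\subseteq V$ for a pattern $V\neq0,\mathbb R^n$. Orbits starting in $V$ stay there, and $C$ can be changed freely on a complement of $V$. So no state of $V$ is identifying. We do not claim that primitivity itself is necessary.

## 4. Relations along an arc

Fix real $A,B,C$ and an input $u$ of length $K$. An *arc with $\rho$ unknowns* is a family $(x_0,\tilde A,\tilde B,\tilde C,\tilde x_0)$, with $\tilde n\le n$, that depends real-analytically on $t$ in an open interval and satisfies the following conditions:

- at most $\rho$ of its entries are nonconstant;
- $Cx(k)=\tilde C\tilde x(k)$ for all $t$ and all $0\le k\le K$;
- $x(K)$ is nonconstant.

Then $x(k)$ is nonconstant for every $k\le K$. We fix an arc throughout this section and the next. Equalities are between functions of $t$, and a prime denotes $d/dt$.

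Let $\mathcal O$ be the ring of real-analytic functions on the interval, and let $\mathbb M$ be its field of fractions. Let $\mathbb F\subseteq\mathbb M$ be the field generated over $\mathbb R$ by the entries of the arc. For $1\le k\le K$ put

$$z(k)=Ax(k-1)+Bu(k-1),\qquad \tilde z(k)=\tilde A\tilde x(k-1)+\tilde Bu(k-1),$$

so that $x(k)=\vec\sigma(z(k))$ and $\tilde x(k)=\vec\sigma(\tilde z(k))$.

We view $\mathcal O/\mathbb R$ as a vector space over $\mathbb Q$. Let $P_k$ be the subspace spanned by the entries of $z(k)$, and let $E_k$ be the one spanned by the entries of both $z(k)$ and $\tilde z(k)$. Thus $\dim E_k\le2n$. Put $P_0=E_0=0$ and $E=\sum_kE_k$.

For a subspace $H\subseteq E$ and a function $f$, we write $f\in H$ if the class of $f$ lies in $H$. We put $H_{\mathbb M}=\mathbb M\otimes_{\mathbb Q}H$, and we let $\mathbb F\langle H\rangle$ be the field generated over $\mathbb F$ by all $\exp f$ with $f\in H$. Since $\sigma(f)$ is rational in $\exp f$,

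$$f\in E_k\Rightarrow f\in\mathbb F\langle E_{k-1}\rangle,\qquad f\in P_k\Rightarrow f\in\mathbb F\langle P_{k-1}\rangle. \tag{2}$$

Let $\Omega$ be the $\mathbb M$-vector space of Kähler differentials of $\mathbb M$ over $\mathbb R$, with universal derivation $d$. These differentials record only algebraic relations. For $f\in\mathcal O$ define

$$\lambda f=\frac{d(\exp f)}{\exp f},\qquad\text{so that}\qquad d\,\sigma(f)=(1-\sigma(f)^2)\,\lambda f. \tag{3}$$

Both $d$ and $\lambda$ are $\mathbb Q$-linear and vanish on $\mathbb R$. They therefore extend to $\mathbb M$-linear maps $E_{\mathbb M}\to\Omega$.

The following lemma is the core of Ax's theorem [6], and we recall his argument. It uses a fact from [10, Proposition 4]: if $\gamma_1,\dots,\gamma_h\in\mathbb R$ are linearly independent over $\mathbb Q$, and $\sum_j\gamma_j\,dw_j/w_j=dv$ with $v\in\mathbb M$ and nonzero $w_j\in\mathbb M$, then every $w_j$ is algebraic over $\mathbb R$, hence constant.

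**Lemma 4.1** (Ax) The map $d-\lambda$ is injective on $E_{\mathbb M}$.

*Proof.* Let $f_1,\dots,f_q$ represent a basis of $E$, and put $\omega_i=df_i-\lambda f_i$. The Lie derivative is the additive map $L$ on $\Omega$ given by $L(g\,df)=g'df+g\,d(f')$. It sends both $df$ and $\lambda f$ to $d(f')$, so $L\omega_i=0$.

Suppose that the $\omega_i$ are dependent. Take a shortest relation $\sum c_i\omega_i=0$, with one coefficient equal to $1$. Applying $L$ gives the shorter relation $\sum c_i'\omega_i=0$, so all $c_i$ are real constants. Write $c_i=\sum_j\mu_{ij}\gamma_j$, with integers $\mu_{ij}$ and rationally independent reals $\gamma_j$. Then

$$\sum_j\gamma_j\frac{dw_j}{w_j}=d\Big(\sum_ic_if_i\Big),\qquad w_j=\exp\sum_i\mu_{ij}f_i .$$

Each $w_j$ is therefore constant. Hence all $\mu_{ij}$ vanish, a contradiction. ∎

Let $\Theta$ be the $\mathbb M$-span of $d\mathbb F$. Its dimension is at most $\rho$, and

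$$d\,\mathbb F\langle H\rangle\subseteq\Theta+\lambda H_{\mathbb M}. \tag{4}$$

We count algebraic relations among the exponentials by means of

$$\mathcal R=\{a\in E_{\mathbb M}\mid\lambda a\in\Theta\},\qquad \delta(H)=\dim_{\mathbb M}(\mathcal R\cap H_{\mathbb M}).$$

The function $\delta$ is nondecreasing in $H$.

**Lemma 4.2** $\delta(E)\le\rho$.

*Proof.* By (2) and (4), the map $d-\lambda$ sends $E_{\mathbb M}$ into $\Theta+\lambda E_{\mathbb M}$. This space has dimension $\dim\Theta+\dim E-\delta(E)$. By Lemma 4.1, that number is at least $\dim E$. ∎

The next lemma is the only place where **IP** is used.

**Lemma 4.3** Let $H\subseteq G\subseteq E$ satisfy $\delta(G)=\delta(H)$. Suppose that $f_1,\dots,f_q\in G$, that $c_1,\dots,c_q\in\mathbb F$, and that $\sum_ic_i\sigma(f_i)\in\mathbb F\langle H\rangle$. Then, for each $j$ with $f_j\notin H$,

$$\sum_{i:\,f_i=f_j}c_i-\sum_{i:\,f_i=-f_j}c_i=0 .$$

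*Proof.* Drop the terms with $f_i\in H$, merge terms whose arguments agree up to sign, and discard zero coefficients. If the conclusion fails, we are left with a relation

$$\sum_{i=1}^qc_i\sigma(f_i)=c_0\in\mathbb F\langle H\rangle, \tag{5}$$

in which $q\ge1$, $c_1,\dots,c_q\ne0$, no $f_i$ is in $H$, and $f_i\neq\pm f_j$ for $i\ne j$. Choose $g_1,\dots,g_b\in G$, independent modulo $H$, such that

$$f_i=h_i+\sum_l\mu_{il}g_l,\qquad h_i\in H,\quad 0\ne\mu_i\in\mathbb Z^b.$$

We claim that the functions $w_l=\exp g_l$ are algebraically independent over $\mathbb F\langle H\rangle$. Otherwise, apply $d$ to a polynomial relation of least degree. By (4), some nontrivial $\mathbb M$-combination of the $\lambda g_l$ lies in $\Theta+\lambda H_{\mathbb M}$. This yields an element of $\mathcal R\cap G_{\mathbb M}$ outside $H_{\mathbb M}$, contradicting $\delta(G)=\delta(H)$.

So (5) is an identity of rational functions in the indeterminates $w_l$, with coefficients in $\mathbb F\langle H\rangle$. Evaluate the coefficients at a point $t$, and substitute $w_l=\exp(\alpha_l\xi)$ with rationally independent reals $\alpha_l$. We obtain

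$$\sum_ic_i(t)\,\sigma\big((\mu_i\cdot\alpha)\xi+h_i(t)\big)=c_0(t)\qquad\text{for all }\xi\in\mathbb R.$$

Each $\mu_i\cdot\alpha$ is nonzero. For $t$ outside a discrete set, all the $c_i(t)$ are finite, those with $i\geq1$ are nonzero, and the pairs $(\mu_i\cdot\alpha,h_i(t))$ are distinct up to sign. This contradicts **IP**. ∎

## 5. Most times are good

Call a subspace $G\subseteq E$ *saturated* if $\delta(G+E_k)=\delta(G)$ for every $k$. If $G$ is not saturated, adding a suitable $E_k$ increases $\delta$. By Lemma 4.2, any $G$ becomes saturated after at most $\rho-\delta(G)$ such additions. Starting from $0$, we obtain and fix a saturated subspace

$$H=\sum_{k\in J}E_k,\qquad |J|\le\delta(H)\le\rho,\qquad \dim H\le2n\rho .$$

A time $k\in\{1,\dots,K\}$ is *good* if $P_k\cap H=0$, and *bad* otherwise.

**Proposition 5.1** Fewer than $N(\rho)$ times are bad.

A time outside $J$ may be bad, because the same function can occur at different times. To tell times apart, we deform $d/dt$ so that each passage through $\sigma$ contributes a factor $1/s$, where $s$ is an indeterminate. Put $P=\sum_kP_k$.

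**Lemma 5.2** There is an injective $\mathbb Q$-linear map $\psi:P\to\mathbb M(s)$ such that

$$s\,\psi(z_i(k+1))=\sum_ja_{ij}\,(1-x_j(k)^2)\,\psi(z_j(k)),\qquad 1\le k<K. \tag{6}$$

*Proof.* The derivation $d/dt$ induces an $\mathbb M$-linear functional $\phi$ on $\Omega$, with $\phi(df)=\phi(\lambda f)=f'$. Choose bases of $P_{\mathbb M}$ and of the finite-dimensional space $\Omega_0=dP_{\mathbb M}+\lambda P_{\mathbb M}$. Let $\Gamma(s)$ be the matrix of $d-s\lambda$ in these bases, and view $\phi|_{\Omega_0}$ as a row vector.

We have $\phi\,\Gamma(1)=0$. By Lemma 4.1, $\Gamma(1)$ has a left inverse $Z$. Define a row vector over $\mathbb M(s)$ by

$$\phi_s=\phi-\phi\,\Gamma(s)\,(Z\Gamma(s))^{-1}Z .$$

It is regular at $s=1$, where it equals $\phi$, and it satisfies $\phi_s\Gamma(s)=0$.

Put $\psi(f)=\phi_s(\lambda f)$. The value of $\psi(f)$ at $s=1$ is $f'$, so $\psi$ is injective on $P$. Moreover $\phi_s(df)=s\psi(f)$ for $f\in P$. Since $A$, $B$ and $u$ do not depend on $t$, formula (3) gives

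$$dz_i(k+1)=\sum_ja_{ij}(1-x_j(k)^2)\,\lambda z_j(k).$$

Applying $\phi_s$ yields (6). ∎

*Proof of Proposition 5.1.* Let $U$ be the $\mathbb M$-span of $\psi(P_1)$. It is nonzero, of dimension at most $n$. By (6),

$$s^{k-1}\psi(P_k)\subseteq U .$$

Let $U'$ be the $\mathbb M$-span of $\psi(P\cap H)$, which has dimension at most $2n\rho$.

Nonzero elements of $\mathbb M(s)$ with different orders at $s=0$ are linearly independent over $\mathbb M$. So at most $n$ orders occur in $U$, and at most $2n\rho$ occur in $U'$. If $f$ is a nonzero element of $P_k\cap H$, then

$$k-1=\operatorname{ord}\big(s^{k-1}\psi(f)\big)-\operatorname{ord}\psi(f)$$

is the difference of an order occurring in $U$ and one occurring in $U'$. Hence at most $2n^2\rho$ times are bad.

Now assume that $A$ is nonresonant. We use the following observation twice.

(∗) *Let $k<K$, and let $G\subseteq E$ satisfy $\delta(G+P_k)=\delta(G)$ and $P_k\not\subseteq G$. Then no nontrivial rational combination of $z_1(k+1),\dots,z_n(k+1)$ lies in $\mathbb F\langle G\rangle$.*

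Otherwise $qAx(k)\in\mathbb F\langle G\rangle$ for some nonzero rational row vector $q$. Choose $j$ with $z_j(k)\notin G$. Let $v$ be the sign vector with $v_i=\pm1$ if $z_i(k)=\pm z_j(k)$, and $v_i=0$ otherwise. Lemma 4.3 gives $qAv=0$. This is a nontrivial rational relation among the entries of $A$, which proves (∗).

Put $Q_k=P_0+\dots+P_k$. The matrix $\big(a_{ij}(1-x_j(k)^2)\big)$ in (6) is invertible over $\mathbb M$, so the $\mathbb M$-span of $\psi(P_k)$ is exactly $s^{1-k}U$. The least order in this space decreases strictly with $k$. Therefore $P_k\not\subseteq Q_{k-1}$ for every $k\ge1$.

By Lemma 4.2, $\delta(Q_k)=\delta(Q_{k-1})$ for all but at most $\rho$ values of $k$. For such a $k<K$, apply (∗) with $G=Q_{k-1}$. By (2), all functions in $Q_k$ lie in $\mathbb F\langle Q_{k-1}\rangle$, so $\dim Q_{k+1}/Q_k=n$. Consequently, after at most $\rho+1$ times are omitted, the remaining spaces $P_k$ have dimension $n$ and their sum is direct.

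Next, enlarge $H+\sum_{k\in J}E_{k-1}$ to a saturated subspace $H^+$. This takes at most $\rho-|J|$ additions. Thus $H^+$ is a sum of at most $2\rho$ of the spaces $E_k$, and $\dim H^+\le4n\rho$. By the preceding paragraph, $P_k\subseteq H^+$ for at most $4\rho+(\rho+1)$ times $k\geq1$.

For any other $k<K$, apply (∗) with $G=H^+$. By (2), all functions in $H$ lie in $\mathbb F\langle H^+\rangle$, so $k+1$ is good. Allowing for time $1$, at most $5\rho+2$ times are bad. ∎

## 6. Proofs of the main results

We keep the arc and the subspace $H$. At a good time $k$, Lemma 4.3 applies with $G=H+E_k$ and gives the following rule.

**Cancellation rule.** *Suppose that an $\mathbb F$-linear combination of the entries of $x(k)$ and $\tilde x(k)$ lies in $\mathbb F$. Then, for each nonconstant $x_i(k)$, the terms equal to $\pm x_i(k)$ cancel among themselves.*

Let $V_k$ be the pattern defined by the equations $v_i=0$ whenever $x_i(k)$ is constant, and $v_i=\pm v_j$ whenever $x_i(k)=\pm x_j(k)$. It is nonzero, and it is spanned by one sign vector for each class of nonconstant entries that agree up to sign. Call $k$ *regular* if it is good and $V_k=\mathbb R^n$. At a regular time, the functions $1,x_1(k),\dots,x_n(k)$ are linearly independent over $\mathbb F$.

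We write $A_i$ for the $i$-th row of $A$.

**Lemma 6.1** If $A$ is primitive with exponent $\nu$, then in any block of consecutive good times all but the first $\nu$ are regular.

*Proof.* Let $k<K$ be good. If $x_i(k+1)$ is constant, then so is $A_ix(k)$. If $x_i(k+1)=\pm x_j(k+1)$, then $(A_i\mp A_j)x(k)$ is constant. In each case, the cancellation rule shows that the row vector in question annihilates $V_k$. Hence $AV_k\subseteq V_{k+1}$, and Definition 2.1 applies. ∎

**Lemma 6.2** Assume one of the following:

(i) $A$ is primitive with exponent $\nu$, and $C\ne0$;

(ii) $\bigcap_{j<n}\ker CA^j=0$, and $\nu=n$.

Suppose that there are $2\nu+\ell+1$ consecutive regular times, with $\ell\ge1$. Then $\tilde n=n$, and there are $T\in\Lambda^n$ and $\ell$ consecutive times $k<K$ for which

$$\tilde AT=TA,\qquad\tilde CT=C,\qquad\tilde x(k)=Tx(k),\qquad\tilde Bu(k)=TBu(k).$$

*Proof.* Let the regular times be $a,\dots,b$, with $b=a+2\nu+\ell$. Say that neuron $i$ is *matched* at time $k$ if $x_i(k)=\pm\tilde x_j(k)$ for some $j$. Let $W_k$ be the coordinate subspace spanned by the unmatched neurons.

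The cancellation rule, applied to $Cx(k)=\tilde C\tilde x(k)$, gives $W_k\subseteq\ker C$. If $i$ is matched at time $k+1$, then $A_ix(k)\mp\tilde A_j\tilde x(k)\in\mathbb F$ for some $j$, so $A_i$ annihilates $W_k$. Thus $AW_k\subseteq W_{k+1}$ for $a\le k<b$.

It follows that $W_k=0$ for $a\le k\le b-\nu$. In case (i), a nonzero $W_k$ would give $\mathbb R^n=W_{k+\nu}\subseteq\ker C$. In case (ii), we have $CA^jW_k=0$ for all $j\le n$.

For these $k$, the $n$ functions $x_i(k)$ are distinct up to sign, and all occur up to sign among the $\tilde n\le n$ entries of $\tilde x(k)$. Hence $\tilde n=n$, and $\tilde x(k)=T_kx(k)$ for some $T_k\in\Lambda^n$. As $\sigma$ is odd and injective, also $\tilde z(k)=T_kz(k)$. Comparing coefficients of $1,x_1(k),\dots,x_n(k)$, we find

$$\tilde CT_k=C\quad(a\le k\le b-\nu),$$

$$\tilde AT_k=T_{k+1}A,\qquad\tilde Bu(k)=T_{k+1}Bu(k)\quad(a\le k<b-\nu).$$

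It remains to remove the dependence of $T_k$ on $k$. Consider the $\nu+\ell$ matrices $S_k=T_k^{-1}T_{k+1}$, for $a\le k<b-\nu$. The relations above give

$$CS_k=C,\qquad S_{k+1}A=AS_k$$

whenever the matrices involved are defined.

In case (i), the fixed space of $S_k$ is a pattern. It is nonzero, since $S_k$ is orthogonal and so fixes the transposed rows of $C$. The matrix $A$ maps it into the fixed space of $S_{k+1}$. By primitivity, the last $\ell$ of the $S_k$ equal the identity.

In case (ii), the first $\ell$ of the $S_k$ satisfy $CA^jS_k=CS_{k+j}A^j=CA^j$ for all $j\le n$. These therefore equal the identity.

In both cases $T_k=T_{k+1}=T$ for $\ell$ consecutive values of $k$, as required. ∎

**Lemma 6.3** Assume that $\ker A\cap\ker C=0$. Let two nets satisfy $\tilde AT=TA$, $\tilde B=TB$, $\tilde CT=C$ with $T\in\Lambda^n$, and let them have the same inputs and outputs up to time $k$. If $\tilde x(k)=Tx(k)$, then $\tilde x_0=Tx_0$.

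*Proof.* If $k\ge1$, the vector $T^{-1}\tilde x(k-1)-x(k-1)$ lies in $\ker A$ because $\sigma$ is injective. It lies in $\ker C$ because the outputs agree. So it is zero, and we conclude by induction. ∎

To pass from arcs to finite sets we use the following fact. It is a consequence of Wilkie's theorem [17] and of analytic cell decomposition [15].

*If $X\subseteq\mathbb R^a\times\mathbb R^b$ is definable in $(\mathbb R,+,\cdot,\exp)$, then there is an integer $M$ such that every fiber $X_\theta\subseteq\mathbb R^b$ is a union of at most $M$ connected real-analytic submanifolds.*

We call these submanifolds *pieces*.

*Proof of Theorem 1.* For each $\tilde n\le n$, consider the set of all $(x_0,\tilde A,\tilde B,\tilde C,\tilde x_0)$ for which the two nets give the same $y(0),\dots,y(K)$ but are not equivalent. This is a fiber of a definable set, with parameter $\theta=(A,B,C,u)$. The total number of pieces is therefore bounded in terms of $n,m,p,K$. It suffices to show that $x(K)$ is constant on each piece, since we can then take $\mathcal E$ to be the set of these constants.

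If $x(K)$ is nonconstant on some piece, that piece contains an arc with $\rho=r+n$ unknowns. The set $\{1,\dots,K\}$ contains $N(\rho)$ disjoint blocks of $3\nu+\ell+1$ consecutive times. By Proposition 5.1, one of these blocks consists of good times. By Lemma 6.1, it contains $2\nu+\ell+1$ consecutive regular times.

Apply Lemma 6.2. Since $u$ is $\ell$-spanning, we obtain $\tilde B=TB$. Lemma 6.3 then gives $\tilde x_0=Tx_0$. So the nets are equivalent along the arc, a contradiction.

Finally, if $A$ is nonsingular, the map $x_0\mapsto x(K)$ is injective. ∎

*Proof of Theorem 2.* Decompose into pieces the set of pairs $x_0\ne\tilde x_0$ that give the same outputs for the weights $(A,B,C)$. If $x(K)$ is nonconstant on a piece, we obtain an arc with $\rho=2n$ unknowns and $(\tilde A,\tilde B,\tilde C)=(A,B,C)$.

Proposition 5.1 and Lemmas 6.1 and 6.2, with $\ell=1$, give $T\in\Lambda^n$ and a time $k$ such that $AT=TA$, $CT=C$ and $\tilde x(k)=Tx(k)$. The fixed space of $T$ is a nonzero $A$-invariant pattern, so $T$ is the identity by primitivity. Lemma 6.3 gives $\tilde x_0=x_0$, a contradiction. ∎

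*Proof of Theorem 3.* Form the pieces as in the proof of Theorem 1. Whenever some $x_i(k)$ is constant on some piece, put its absolute value in $\mathcal F$. This defines a finite set.

Suppose that a point of a piece satisfies the condition in the theorem. On that piece, for $1\le k\le K$, no $x_i(k)$ is constant, and no $x_i(k)\pm x_j(k)$ with $i\ne j$ vanishes identically. The piece is connected and analytic. So it has a point at which all these sums and differences are nonzero, and at which every $x_i(k)$ has a nonzero derivative in one common tangent direction.

An analytic curve through that point in that direction is an arc with $r+n$ unknowns, and along it $V_k=\mathbb R^n$ for every $k\ge1$. All good times are then regular, and Proposition 5.1 provides $2n+\ell+1$ consecutive ones. The hypothesis on $(A,C)$ implies $\ker A\cap\ker C=0$. As before, Lemma 6.2(ii), the spanning property and Lemma 6.3 show that the nets are equivalent, a contradiction. ∎

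*Proof of Corollary 3.3.* (a) Fix $K$ as in Theorem 1. Only finitely many words of length $K$ occur in the input, so the union of their sets $\mathcal E$ is finite. Some state $x(j+K)$ lies outside this union. Apply Theorem 1 to the window starting at time $j$, and then apply Lemma 6.3.

(b) The map $t\mapsto x(1)$ is injective, so $x(1)$ is identifying for $u$ for all but finitely many $t$. Now apply Lemma 6.3.

(c) Suppose that a second net, with some law for its initial state, gives the same law for the noisy record. A Gaussian characteristic function has no zeros, so the noiseless records also have the same law. The set of records that the second net can produce is a countable union of compact sets, and it has probability one. Hence, almost surely, the record from $x_0$ is produced by some state of the second net. With positive probability $x_0$ is also identifying. The weights are therefore related as in Definition 3.1. ∎
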